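\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EQ}{\operatorname{EQ}}

\begin{document}

\title[Short proofs of pair correlation asymptotics]{Short proofs of the pair correlation asymptotics for three determinantal processes on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of Manskova's asymptotics for the expected pair correlation statistic of the spherical ensemble, the harmonic ensemble, and jittered sampling, correcting two of the printed formulas. The main simplification concerns jittered sampling for Leopardi's equal-area partition. Its cells are asymptotically cubes away from a negligible set, so bounded convergence replaces all estimates of tubes, corners and perimeters. For this partition we obtain the exact limit, as the number of points grows, for every fixed value of the scale parameter and in every dimension.
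\end{abstract}

\maketitle

\section{Introduction}

Let $\bx_1,\dots,\bx_N$ be points of a sphere or a projective space of real dimension $D$, with geodesic distance $\vartheta$. For $s>0$, their \textit{pair correlation statistic} is
$$G_{s,N}=\frac1N\,\#\left\{(i,j): i\neq j,\ \vartheta(\bx_i,\bx_j)\leq sN^{-1/D}\right\}.$$
For independent uniform points, $\mathbb{E}[G_{s,N}]$ tends to a multiple of $s^D$. A limit that vanishes to higher order at $s=0$ indicates repulsion. Manskova \cite{Man} described the behaviour at small and large $s$ for the spherical ensemble, the harmonic ensemble, and jittered sampling.

The most demanding of these results is \cite[Proposition 7]{Man}, on jittered sampling for Leopardi's partition $\EQ(2,N)$ of $\mathbb{S}^2$, and it is our main target. Its proof, the only one we know of, treats the pairs of points separated by the boundary of a cell. It uses the area of an intersection of two caps, the Hotelling--Weyl tube formula, error estimates for curved sides and for corners, Leopardi's diameter bound, and an asymptotic formula for the total perimeter, obtained from trigonometric sums and Koksma's inequality.

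We treat the pairs lying in the same cell instead. Their contribution is an average of probabilities, so it is enough to find the limiting shape of the cells at one fixed latitude. The construction prescribes the height of a cell, its area then determines the width, and the shape is a square. This gives
\begin{equation}\label{main}
\lim_{N\to\infty}\mathbb{E}[G_{s,N}]=
\begin{cases}
\dfrac{s^3}{3\pi^{3/2}}-\dfrac{s^4}{32\pi^2}, & 0<s\leq 2\sqrt{\pi},\\[3mm]
\dfrac{s^2}{4}-1, & s\geq\sqrt{8\pi}.
\end{cases}
\end{equation}
The argument uses none of the tools listed above, and it yields the limit for $\EQ(d,N)$ for all $d$ and $s$ (Proposition \ref{EQ}).

In the sections below we recover all seven propositions of \cite{Man}. For the spherical and harmonic ensembles we rely on classical kernel limits, which we rederive in a few lines; the saving there is that no integral of Bessel functions has to be evaluated. Two formulas of \cite{Man} do not hold as printed, and we prove them in corrected form. The coefficient $1/(8\pi^2)$ of $s^3$ in \cite[Proposition 7]{Man} should be $1/(3\pi^{3/2})$, see Remark \ref{correction}, and the expansion for large $s$ in \cite[Proposition 2]{Man} lacks the term $-1$.

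\section{Preliminaries and Notation}

Let $M$ be the unit sphere $\mathbb{S}^d\subset\mathbb{R}^{d+1}$, or a projective space $\mathbb{FP}^d$ of diameter $\pi/2$, where $\mathbb{F}\in\{\mathbb{R},\mathbb{C},\mathbb{H}\}$. We write $\sigma$ for the uniform probability measure on $M$ and $\omega_d$ for the surface area of $\mathbb{S}^d$. The relation $a\sim b$ means that $a/b\to1$ as $N\to\infty$. Put $\alpha=D/2-1$, and let $\beta=\alpha$ for spheres and $\beta=\frac12\dim_{\mathbb{R}}\mathbb{F}-1$ for projective spaces.

The distance from a fixed point to a uniform point of $M$ has the density (see \cite{And} for the projective case)
\begin{align*}
v(r)&=c\,(\sin r)^{D-1}, & c&=\frac{\omega_{d-1}}{\omega_d} && \text{on } \mathbb{S}^d,\\
v(r)&=c\,(\sin r)^{D-1}(\cos r)^{2\beta+1}, & c&=\frac{2\Gamma(\alpha+\beta+2)}{\Gamma(\alpha+1)\Gamma(\beta+1)} && \text{on } \mathbb{FP}^d,
\end{align*}
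extended by zero beyond the diameter. The rescaled function $v_N(t)=N^{1-1/D}v(tN^{-1/D})$ satisfies
\begin{equation}\label{vN}
0\leq v_N(t)\leq ct^{D-1}\quad\text{and}\quad \lim_{N\to\infty}v_N(t)=ct^{D-1}.
\end{equation}
Let $V_N(s)$ be $N$ times the measure of a ball of radius $sN^{-1/D}$. Then
\begin{equation}\label{ball}
V_N(s)=\int_0^s v_N(t)\dd t\longrightarrow \frac{cs^D}{D}.
\end{equation}
For independent uniform points $\mathbb{E}[G_{s,N}]=(1-1/N)V_N(s)$, so the limit is $cs^D/D$, as in \cite[Propositions 1 and 4]{Man}. On $\mathbb{S}^2$ it equals $s^2/4$.

One may replace $\vartheta$ by the chordal distance, which is $2\sin(\vartheta/2)$ on spheres and $\sin\vartheta$ on projective spaces. For $\varepsilon>0$ and large $N$, the resulting statistic lies between $G_{s,N}$ and $G_{s+\varepsilon,N}$. All limits below are continuous in $s$, so they are the same for both distances.

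\section{Determinantal point process}

We refer to \cite{HKPV} for the general theory. If $\varphi_1,\dots,\varphi_N$ are orthonormal in $L^2(M,\sigma)$, the \textit{projection kernel} $K(\bx,\by)=\sum_i\varphi_i(\bx)\overline{\varphi_i(\by)}$ defines a determinantal process with $N$ points. All our kernels satisfy $K(\bx,\bx)=N$, and we assume this from now on. By the definition of the two-point correlation function,
\begin{equation}\label{twopoint}
\mathbb{E}[G_{s,N}]=\frac1N\iint\limits_{\vartheta(\bx,\by)\leq sN^{-1/D}}\left(N^2-|K(\bx,\by)|^2\right)\dd\sigma(\bx)\dd\sigma(\by).
\end{equation}

\begin{lemma}\label{pair}
The function $|K|^2/N$ is a probability density on $M\times M$. If the random pair $(\bX,\bY)$ has this density, then
$$\mathbb{E}[G_{s,N}]=V_N(s)-\mathbb{P}\left(\vartheta(\bX,\bY)\leq sN^{-1/D}\right).$$
\end{lemma}

\begin{proof}
Orthonormality gives $\iint|K|^2\dd\sigma\dd\sigma=N$. Now split the integral (\ref{twopoint}) into its two terms.
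\end{proof}

This density is well known. It describes the point that is removed in passing to the reduced Palm process; see Goldman \cite{Gol} and M{\o}ller and O'Reilly \cite{MO}. We do not need their coupling theorems.

\begin{lemma}\label{radial}
Suppose that a sequence of such kernels satisfies $|K(\bx,\by)|^2=N^2k_N(\vartheta(\bx,\by))$, and that $k_N(tN^{-1/D})\to k(t)$ for each $t>0$. Then
$$\lim_{N\to\infty}\mathbb{E}[G_{s,N}]=c\int_0^s(1-k(t))\,t^{D-1}\dd t.$$
\end{lemma}

\begin{proof}
By (\ref{twopoint}), $\mathbb{E}[G_{s,N}]=\int_0^s(1-k_N(tN^{-1/D}))v_N(t)\dd t$. The Cauchy--Schwarz inequality gives $0\leq k_N\leq1$. Use (\ref{vN}) and dominated convergence.
\end{proof}

\section{Spherical ensemble}

Close pairs in this ensemble were counted by Alishahi and Zamani \cite{AZ}, whose formula appears as \cite[Proposition 2]{Man}. It serves here as a first example.

The \textit{spherical ensemble} is the stereographic image of the spectrum of $A^{-1}B$, where $A$ and $B$ are independent $N\times N$ matrices with independent standard complex Gaussian entries. It is determinantal \cite{Kri}, and its projection kernel on $\mathbb{S}^2$ satisfies
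$$|K(\bx,\by)|^2=N^2\left(\cos\frac{\vartheta(\bx,\by)}{2}\right)^{2N-2}.$$

\begin{prop}
For the spherical ensemble and every $s>0$,
$$\lim_{N\to\infty}\mathbb{E}[G_{s,N}]=\frac{s^2}{4}-1+e^{-s^2/4}.$$
\end{prop}

\begin{proof}
We have $\left(\cos\frac{t}{2\sqrt N}\right)^{2N-2}\to e^{-t^2/4}$. By Lemma \ref{radial}, the limit is $\frac12\int_0^s(1-e^{-t^2/4})\,t\dd t$.
\end{proof}

Thus the limit is $s^4/32+O(s^6)$ as $s\to0$. As $s\to\infty$, it is $s^2/4-1$ up to an exponentially small error, so the difference from the i.i.d.\ value tends to $-1$.

\section{Harmonic ensemble}

Beltr\'an, Marzo and Ortega-Cerd\`a \cite{BMO} studied this process on spheres, and Anderson et al.\ \cite{And} studied it on projective spaces. Its local scaling limit on spheres was determined by Katori and Shirai \cite{KS}. Both \cite{KS} and \cite{Man} use the Mehler--Heine formula, and the first paragraph of the proof below is the classical proof of that formula \cite[Theorem 8.1.1]{Sze}.

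The \textit{harmonic ensemble} is given by the projection onto the first $L+1$ eigenspaces of the Laplacian on $M$. In terms of Jacobi polynomials, its kernel is \cite{And,BMO}
$$K(\bx,\by)=N\,Q_L(\kappa\,\vartheta(\bx,\by)),\qquad Q_L(u)=\frac{P_L^{(D/2,\beta)}(\cos u)}{P_L^{(D/2,\beta)}(1)},$$
and its rank satisfies $N\sim\gamma L^D$. Here
$$\kappa=1,\quad \gamma=\frac{2}{d!}\quad\text{on }\mathbb{S}^d,\qquad\quad
\kappa=2,\quad\gamma=\frac{\Gamma(\beta+1)}{\Gamma(\alpha+\beta+2)\Gamma(\alpha+2)}\quad\text{on }\mathbb{FP}^d.$$
We put $b=\kappa\gamma^{-1/D}$, and let $N\to\infty$ through the sequence of ranks.

\begin{prop}\label{harmonic}
For the harmonic ensemble on $\mathbb{S}^d$ or $\mathbb{FP}^d$, the limit $g(s)=\lim_{N\to\infty}\mathbb{E}[G_{s,N}]$ exists for every $s>0$. It satisfies
$$g(s)=\frac{c\,b^2}{(D+2)^2}\,s^{D+2}+O(s^{D+4})\quad\text{as}\quad s\to0$$
and
$$\frac{cs^D}{D}-1\leq g(s)\leq\frac{cs^D}{D}\quad\text{for all}\quad s>0.$$
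\end{prop}

\begin{proof}
Write $(a)_j=a(a+1)\cdots(a+j-1)$. The hypergeometric form of the Jacobi polynomial \cite[(4.21.2)]{Sze} is
$$Q_L(u)=\sum_{j=0}^L\frac{(-L)_j\,(L+D/2+\beta+1)_j}{j!\,(D/2+1)_j}\left(\sin\frac u2\right)^{2j}.$$
For $L\geq D/2+\beta$, the numerator has modulus at most $(3L^2)^j$, so the $j$th term has modulus at most $(Lu)^{2j}/j!$. Fix $t$ and take $u=\kappa tN^{-1/D}$. Then $Lu\to bt$, and we may pass to the limit term by term:
$$Q_L(u)\longrightarrow q(t):=\sum_{j=0}^\infty\frac{(-b^2t^2/4)^j}{j!\,(D/2+1)_j}.$$

Lemma \ref{radial} gives $g(s)=c\int_0^s(1-q(t)^2)\,t^{D-1}\dd t$. The first two terms of the series show that $1-q(t)^2=b^2t^2/(D+2)+O(t^4)$ as $t\to0$, which proves the expansion. The inequalities follow from Lemma \ref{pair} and (\ref{ball}), because a probability lies in $[0,1]$.
\end{proof}

Since $b^2=(d!/2)^{2/d}$ on $\mathbb{S}^d$ and $b^2=4\gamma^{-2/D}$ on $\mathbb{FP}^d$, this contains \cite[Propositions 3 and 5]{Man}. The difference from the i.i.d.\ limit, given there as $O(1)$, never exceeds $1$.

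\section{Jittered sampling}

Let $A_1,\dots,A_N$ be a partition of $\mathbb{S}^d$ into measurable cells of measure $1/N$. \textit{Jittered sampling} places one uniform point in each cell, independently. As shown in \cite{BGKZ}, it is the determinantal process with $\varphi_i=\sqrt N\,\mathbf{1}_{A_i}$; the variance computation in that paper also reduces to pairs in a common cell. Here $|K|^2/N=N\sum_i\mathbf{1}_{A_i\times A_i}$. Hence the pair $(\bX,\bY)$ of Lemma \ref{pair} is obtained by choosing a cell uniformly and then two independent uniform points in it. We call it the \textit{cell pair} of the partition. This description gives \cite[Proposition 6]{Man} at once.

\begin{prop}\label{large}
Consider jittered sampling for a sequence of equal-area partitions of $\mathbb{S}^d$ whose cells have diameter at most $c'N^{-1/d}$. For $s>c'$,
$$\lim_{N\to\infty}\mathbb{E}[G_{s,N}]=\frac{\omega_{d-1}}{\omega_d}\cdot\frac{s^d}{d}-1.$$
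\end{prop}

\begin{proof}
For large $N$, the probability in Lemma \ref{pair} equals $1$.
\end{proof}

We turn to Leopardi's partition $\EQ(d,N)$ \cite{Leo}, which we need only for large $N$. Let
$$\delta=\delta_{d,N}=(\omega_d/N)^{1/d}$$
be the side of a cube with the same volume as a cell. The partition $\EQ(1,N)$ consists of $N$ arcs of length $\delta$.

For $d\geq2$, write the points of $\mathbb{S}^d$ as $(\xi\sin\theta,\cos\theta)$, with $\xi\in\mathbb{S}^{d-1}$ and colatitude $\theta\in[0,\pi]$. Let $\Phi(\theta)=\int_0^\theta v(r)\dd r$ be the measure of a cap of radius $\theta$. Two of the cells are the polar caps of radius $\theta_c=\Phi^{-1}(1/N)$. With $\operatorname{round}(x)=\lfloor x+1/2\rfloor$, define equally spaced colatitudes by
$$n=\operatorname{round}\left(\frac{\pi-2\theta_c}{\delta}\right),\qquad \delta_F=\frac{\pi-2\theta_c}{n},\qquad \theta_{F,i}=\theta_c+(i-1)\delta_F\quad(1\leq i\leq n+1).$$
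The numbers $y_i=N(\Phi(\theta_{F,i+1})-\Phi(\theta_{F,i}))$ are rounded with the error carried forward:
$$a_0=0,\qquad m_i=\operatorname{round}(y_i+a_{i-1}),\qquad a_i=y_i+a_{i-1}-m_i.$$
Define $\theta_i$ by $N\Phi(\theta_i)=1+m_1+\dots+m_{i-1}$. The $i$th \textit{collar} $\theta_i\leq\theta<\theta_{i+1}$ is divided into the cells $[\theta_i,\theta_{i+1})\times B$, where $B$ runs through $\EQ(d-1,m_i)$. Each collar may be rotated arbitrarily.

Since $n\to\infty$, $|a_i|\leq1/2$, and $N\Phi(\theta_{F,i})-N\Phi(\theta_i)=a_{i-1}$, we have
\begin{equation}\label{facts}
\delta_F\sim\delta\quad\text{and}\quad|\Phi(\theta_i)-\Phi(\theta_{F,i})|\leq\frac1{2N}.
\end{equation}
Nothing else about the rounding will be used. Nearly square cells are the aim of this construction, as of the earlier zonal partition of Rakhmanov, Saff and Zhou \cite{RSZ}. The next lemma states this in the pointwise form that we need.

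\begin{lemma}\label{shape}
Fix $d\geq2$ and $\theta\in(0,\pi)$. For large $N$, let $i$ be the index with $\theta_i\leq\theta<\theta_{i+1}$, and put $h=\theta_{i+1}-\theta_i$ and $w=\delta_{d-1,m_i}$. Then
$$h\sim\delta\quad\text{and}\quad w\sin\theta\sim\delta.$$
In particular, $m_i\to\infty$.
\end{lemma}

\begin{proof}
As $\Phi^{-1}$ is uniformly continuous, (\ref{facts}) gives $\max_j|\theta_j-\theta_{F,j}|\to0$. Hence $h\to0$, and $\theta_i$, $\theta_{i+1}$, $\theta_{F,i}$, $\theta_{F,i+1}$ all tend to $\theta$. Since $\Phi'(\theta)>0$, the function $\Phi^{-1}$ is Lipschitz near $\Phi(\theta)$. Using (\ref{facts}) again and $1/N=o(\delta)$, we get $h=\delta_F+O(1/N)\sim\delta$. The surface area of the collar is
$$m_i\delta^d=\omega_{d-1}\int_{\theta_i}^{\theta_{i+1}}(\sin r)^{d-1}\dd r\sim\omega_{d-1}\,\delta\,(\sin\theta)^{d-1}.$$
Therefore $w^{d-1}=\omega_{d-1}/m_i\sim(\delta/\sin\theta)^{d-1}$.
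\end{proof}

For $d=2$, the number $w=2\pi/m_i$ is the extent of a cell in longitude, so $h$ and $w\sin\theta$ are its height and width. We denote by $R_d$ the distance between two independent uniform points of $[0,1]^d$. Its distribution function is continuous.

\begin{prop}\label{EQ}
Fix $d\geq1$ and $s>0$. For jittered sampling associated to $\EQ(d,N)$,
\begin{equation}\label{general}
\lim_{N\to\infty}\mathbb{E}[G_{s,N}]=\frac{\omega_{d-1}}{\omega_d}\cdot\frac{s^d}{d}-\mathbb{P}\left(R_d\leq s\,\omega_d^{-1/d}\right).
\end{equation}
For $d=2$, formula \textup{(\ref{main})} holds. In particular, for $d=2$, fixed $0<s\leq2\sqrt\pi$ and all sufficiently large $N$,
\begin{equation}\label{ineq}
\left|\mathbb{E}[G_{s,N}]-\frac{s^3}{3\pi^{3/2}}\right|\leq\frac{s^4}{300}.
\end{equation}
\end{prop}

\begin{proof}
We show by induction on $d$ that the cell pair of $\EQ(d,N)$ satisfies
\begin{equation}\label{claim}
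\|\bX-\bY\|/\delta\longrightarrow R_d\quad\text{in distribution.}
\end{equation}
Since $\delta\to0$, this is equivalent to the same statement for $\vartheta(\bX,\bY)/\delta$. For $d=1$ and $N\geq2$, the latter variable has exactly the law of $R_1$.

Let $d\geq2$. Fix $\theta\in(0,\pi)$ and condition on the chosen cell being in the collar of Lemma \ref{shape}. Write $\bX=(\xi\sin\theta',\cos\theta')$ and $\bY=(\eta\sin\theta'',\cos\theta'')$, so that
\begin{equation}\label{distance}
\|\bX-\bY\|^2=4\sin^2\frac{\theta'-\theta''}{2}+\sin\theta'\sin\theta''\,\|\xi-\eta\|^2.
\end{equation}
In these coordinates both the cells and the measure are products. Thus $\theta'$, $\theta''$ and $(\xi,\eta)$ are independent, and $(\xi,\eta)$ is the cell pair of $\EQ(d-1,m_i)$, up to a rotation. By the induction hypothesis, $\|\xi-\eta\|/w\to R_{d-1}$ in distribution. The colatitudes $\theta'$ and $\theta''$ have density proportional to $\sin^{d-1}$ on an interval of length $h$ that shrinks to $\theta$. After rescaling the interval to $[0,1]$, this density tends uniformly to $1$, so $|\theta'-\theta''|/h\to R_1$ in distribution.

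Divide (\ref{distance}) by $\delta^2$. By Lemma \ref{shape}, the result converges in distribution to $R_1^2+R_{d-1}^2$ with independent summands, and this sum has the law of $R_d^2$.

To remove the conditioning, fix $t>0$. Let $p_N(\theta)$ be the probability that $\|\bX-\bY\|\leq t\delta$, given that $\bX$ lies in the collar or polar cap containing colatitude $\theta$. We have shown that $p_N(\theta)\to\mathbb{P}(R_d\leq t)$ for each $\theta\in(0,\pi)$. Since $\bX$ is uniform on $\mathbb{S}^d$ and $0\leq p_N\leq1$, bounded convergence gives
$$\mathbb{P}(\|\bX-\bY\|\leq t\delta)=\int_0^\pi p_N(\theta)\,v(\theta)\dd\theta\longrightarrow\mathbb{P}(R_d\leq t).$$
This proves (\ref{claim}). Now take $t=s\,\omega_d^{-1/d}$, so that $t\delta=sN^{-1/d}$. Lemma \ref{pair} and (\ref{ball}) yield (\ref{general}).

It remains to evaluate the limit. The first term in (\ref{general}) is the volume of a ball of radius $t$ in $\mathbb{R}^d$. The difference of two independent uniform points of $[0,1]^d$ has density $\prod_j(1-|z_j|)_+$, where $x_+=\max(x,0)$. Hence
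\begin{equation}\label{flat}
\lim_{N\to\infty}\mathbb{E}[G_{s,N}]=\int_{\|z\|\leq t}\Big(1-\prod_{j=1}^d(1-|z_j|)_+\Big)\dd z.
\end{equation}
Let $d=2$, so $t=s/(2\sqrt\pi)$. For $t\leq1$, polar coordinates give
$$\int_{\|z\|\leq t}\left(|z_1|+|z_2|-|z_1z_2|\right)\dd z=\frac{8t^3}{3}-\frac{t^4}{2}=\frac{s^3}{3\pi^{3/2}}-\frac{s^4}{32\pi^2}.$$
For $t\geq\sqrt2$, the probability in (\ref{general}) is $1$. This proves (\ref{main}), and (\ref{ineq}) follows because $32\pi^2>300$.
\end{proof}

\begin{remark}\label{correction}
Proposition 7 of \cite{Man} makes two assertions about $\EQ(2,N)$. The first is that the limit is $s^2/4-1$ for $s>K_2$, where $K_2\approx12.8$ is a constant in the diameter bound. By \textup{(\ref{main})}, this holds already for $s\geq\sqrt{8\pi}\approx5.01$. The second is an inequality of the form \textup{(\ref{ineq})} for $0<s<1/4$, with right-hand side $C_2s^4$ and main term $s^3/(8\pi^2)$. By \textup{(\ref{main})}, that main term is impossible if $C_2$ is independent of $s$. The slip occurs in the last substitution: the proof in \cite{Man} arrives at $NP(N)\rho^3/(24\pi^2)$, with total perimeter $P(N)\sim8\sqrt{\pi N}$ and $\rho=s/\sqrt N$, and this tends to $s^3/(3\pi^{3/2})$.

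Our proof bypasses the boundary and perimeter estimates of \cite[Lemmas 5 and 7]{Man} and does not reprove them. It identifies the limit, but gives no rate of convergence in $N$.
\end{remark}

The Euclidean objects in the limit are known. The law of $R_2$ is classical \cite{Gho}, and the integrand in (\ref{flat}) is the pair correlation function of the uniformly randomized cubic lattice; see Klatt, Kim and Torquato \cite{KKT}. For $\|z\|\leq1$ this integrand lies between $\max_j|z_j|$ and $\sum_j|z_j|$. So in every dimension the limit for $\EQ(d,N)$ has exact order $s^{d+1}$ as $s\to0$, between the order $s^d$ for independent points and the order $s^{d+2}$ for the harmonic ensemble.

\end{document}
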